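# On the Average Excess Risk of Continual Meta-Learning: A Proof by Level Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Chen, Shui, Han and Marchand [1], which bounds the average excess risk of Dynamic Continual Meta-Learning (DCML) in static and shifting environments. The learning rate of DCML decays within each environment and jumps at each change, and the original proof cancels differently weighted terms across these changes. We instead cut the inverse learning rates into level sets. A level set is either the whole horizon or a union of intervals, at most one per environment, so only unweighted sums have to be estimated. The proof recovers the original constants and covers both versions of the schedule that appear in [1].

## 1 Introduction

A continual meta-learner carries a meta-parameter through a sequence of tasks whose environment may change. Chen et al. [1] proposed DCML for this problem. Their Theorem 5.1 bounds its Average Excess Risk (AER) by three terms: the best cost in hindsight, the regret within environments, and the regret due to environment shifts.

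DCML is projected gradient descent with a saw-tooth learning rate, so the textbook bounds for constant or decreasing rates do not apply to the whole run. Applying them to each environment separately is not enough either. That charges every environment an entry cost, while the theorem's second term vanishes on environments with one task. Our contributions are the following.

**A proof without boundary cancellations** We derive the theorem from two unweighted telescoping sums and the identity $1/\gamma=\int_0^\infty \mathbf 1\{x<1/\gamma\}\,dx$. The complete proof is Appendix A. It uses no lemma of [1] and no earlier regret bound.

**The full statement** We allow arbitrary environment lengths and all base learners allowed in [1]. The same argument handles the algorithm as printed and the slightly different one analysed in that paper's appendix (Sec. 4.2).

**The role of the assumptions** The original proof uses two side conditions. We show that its regret bound can fail without either one. We also identify a case in which the third term can be deleted (Sec. 6).

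## 2 Related work

**Continual meta-learning** Khodak et al. [2] developed the approach of running an online algorithm on upper bounds for task performance. The setting, algorithm and theorem studied here are those of [1]. Its Appendix D.2 is the only earlier proof of the theorem that we know.

**Dynamic regret** The one-step inequality and the path-length argument that we use go back to Zinkevich [3]; see also [4] and [5, Sec. 10.1]. Varying rates are usually handled by summation by parts. Meunier and Hendrickx [6, Lemma 3.3] give an exact identity of this kind for a fixed comparator. Aggarwal [7, Lemma 5.5] treats restarts with a moving comparator and pays a diameter term in every block.

**Decomposition into intervals** The layer-cake formula is classical [8] and can be seen as an integral form of summation by parts. In online learning, Cesa-Bianchi et al. [9] treat weighted and interval regret together. Luo and Schapire [10] decompose comparator sequences into weighted intervals; see also [11]. Closest to our use, Yang et al. [12] write discounted regret as a convex combination of interval regrets. Our contribution is to apply this known device to the inverse learning rates of DCML, where it separates the two regret terms directly.

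## 3 Problem setup

The rounds $1,\dots,T$ are divided into consecutive slots $I_1,\dots,I_N$, one per environment, of lengths $M_n\ge1$. The static case is $N=1$. We fix a realization of the run, so all arguments are deterministic. Norms are Euclidean.

### 3.1 Base learner

On task $t$, the base learner $\mathcal A$ receives a meta-parameter $u_t=(\beta_t,\phi_t)\in(0,\infty)\times\mathbb R^d$ and outputs $w_t\in\mathbb R^d$. The hypothesis of [1, Theorem 5.1] is that its excess risk satisfies

$$
R_{\rm excess}(\mathcal A,u_t)\le f_t(u_t),\qquad 
f_t(\beta,\phi)=\kappa_t\Big(a\beta+\frac{b\|\phi-w_t\|^2+\epsilon_t+\epsilon_0}{\beta}+\Delta_t\Big), \tag{1}
$$

where $a,b,\epsilon_0,\kappa_t>0$ and $\epsilon_t,\Delta_t\ge0$. The realized output $w_t$ is a constant in $f_t$.

### 3.2 Meta learner

For slot $n$, with all sums over $t\in I_n$, put

$$
\bar\kappa_n=\sum\kappa_t,\qquad \bar\Delta_n=\sum\kappa_t\Delta_t,\qquad \bar\epsilon_n=\sum\frac{\kappa_t}{\bar\kappa_n}\epsilon_t,
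$$

$$
\phi_n^*=\sum\frac{\kappa_t}{\bar\kappa_n}w_t,\qquad V_n^2=\sum\frac{\kappa_t}{\bar\kappa_n}\|\phi_n^*-w_t\|^2,\qquad \beta_n^*=\sqrt{\frac{bV_n^2+\bar\epsilon_n+\epsilon_0}{a}} .
$$

The slot's comparator is $u_n^*=(\beta_n^*,\phi_n^*)$. The meta learner plays in a closed convex set $\mathcal U\subset(0,\infty)\times\mathbb R^d$ that contains the comparators. (Where necessary, [1] arranges this by increasing $\epsilon_0$, which preserves (1).) It updates by

$$
u_{t+1}=\Pi_{\mathcal U}(u_t-\gamma_tg_t),\qquad g_t=\nabla f_t(u_t). \tag{2}
$$

The projection set may also depend on the slot, provided it contains that slot's comparator.

We write $D_n>0$ for the slot diameter, called $\tilde D_n$ in [1], and $G_n>0$ for the gradient bound. We use only

$$
\|u_t-u_n^*\|\le D_n,\qquad \|g_t\|\le G_n\qquad(t\in I_n). \tag{3}
$$

Finally, let

$$
D=\max_nD_n,\qquad \Gamma=\sum_{n=1}^NG_n^2,\qquad P=\sum_{n=2}^N\|u_n^*-u_{n-1}^*\|,\qquad P^*=P+1 .
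$$

### 3.3 Continual meta-learning objective

The average excess risk and the dynamic regret are

$$
\mathrm{AER}_{\mathcal A}^T=\frac1T\sum_{t=1}^TR_{\rm excess}(\mathcal A,u_t),\qquad R_T=\sum_{n=1}^N\sum_{t\in I_n}\big(f_t(u_t)-f_t(u_n^*)\big).
$$

## 4 Separating the two levels

### 4.1 An illustrative example

Above each round, draw a column of height $1/\gamma_t$. Take slots of lengths $4,1,1,3$, each ending with a step at the largest rate $\rho$:

```
    o
  o o               o
o o o             o o       above height 1/ρ
# # # # | # | # | # # #     below height 1/ρ
```

The standard regret estimate weights each round's progress towards its comparator by the height of its column. We add up this picture by rows. The bottom row spans the horizon and pays for the movement of the comparator. Every higher row consists of intervals on which the comparator is fixed.

### 4.2 Dynamic algorithm

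DCML is the update (2) with one *hop* per slot. With the tuning prescribed in the proof in [1], the $k$-th round of slot $n$ has rate

$$
\gamma_t=\begin{cases}\rho&\text{at the hop},\\[2pt] \min\big\{\rho,\ D_n/(G_n\sqrt k)\big\}&\text{otherwise}.\end{cases} \tag{4}
$$

The hop is the first round of the slot in Algorithm 1 of [1], and the last round in its Appendix D.2. We allow either choice.

That appendix requires $\rho$ to exceed the other rates. Under this requirement the cap at $\rho$ in (4) is inactive, and (4) is exactly the original schedule. The cap lets us state a bound for every $\rho>0$.

## 5 Main theorem

**Theorem 5.1.** *Assume (1) and (3), and run DCML with the rates (4). For every $\rho>0$,*

$$
\begin{aligned}
\mathrm{AER}_{\mathcal A}^T\le{}&\frac2T\sum_{n=1}^N\Big(\bar\kappa_n\sqrt{a(bV_n^2+\bar\epsilon_n+\epsilon_0)}+\frac{\bar\Delta_n}2\Big)+\frac3{2T}\sum_{n=1}^ND_nG_n\sqrt{M_n-1}\\
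&+\frac1T\Big(\frac{D^2+2DP}{2\rho}+\frac{\rho\Gamma}2\Big).
\end{aligned} \tag{5}
$$

*In particular, if $D\ge1$ and $\rho=D\sqrt{2P^*/\Gamma}$, the last term is at most*

$$
\frac DT\sqrt{2P^*\sum_{n=1}^NG_n^2}.
$$

The second assertion is Theorem 5.1 of [1], with the same $\rho$. The proof is in Appendix A.

**What is simplified** Both proofs begin with the one-step inequality for gradient descent. The original then splits the regret into two weighted sums, $T_1$ and $T_2$. It expands the squared distances in $T_2$ about the origin and introduces an extra comparator. It re-indexes $T_1$ to extract a negative endpoint term from each slot, and cancels these terms against $T_2$.

Our proof replaces these steps by one integral. It telescopes before the rates enter, so no endpoint terms with different weights have to be matched. It also needs no bound on $\|u_t\|$ or $\|u_n^*\|$ and no Hessian computation.

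*Remark 5.2.* The normalization $D\ge1$ is not stated in [1]. It is used there when the coefficient $\tilde D_{\max}/\rho$ of the path length is replaced by $\tilde D_{\max}^2/\rho$, and Proposition 6.2 shows that it cannot be omitted. Bound (5) holds at every scale. Its last term equals $\sqrt{(D^2+2DP)\Gamma}/T$ for $\rho=\sqrt{(D^2+2DP)/\Gamma}$.

## 6 Results on specific task sequences

The two results here are not needed for Theorem 5.1. Their proofs are in Appendix B. The first sharpens the familiar slot-by-slot bound for restarted gradient descent.

**Proposition 6.1.** *Assume (1) and (3). Suppose that every $M_n\ge2$, that the hops come last, and that the other rates are $D_n/(G_n\sqrt k)$. Then (5) holds without its last term, whatever the hop rate.*

For the schedule analysed in [1], the path-length term is therefore needed only when some slot has a single task. Environment shifts still affect the bound through $D_n$.

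The second result concerns the regret inequality behind the original theorem:

$$
R_T\le\frac32\sum_{n=1}^ND_nG_n\sqrt{M_n-1}+D\sqrt{2P^*\Gamma}. \tag{6}
$$

It is equivalent to the stated bound for $\frac1T\sum_tf_t(u_t)$, which is the only upper estimate of the AER that (1) supplies.

**Proposition 6.2.** *Let $\rho=D\sqrt{2P^*/\Gamma}$. For costs of the form (1), inequality (6) can fail (a) if $D<1$, and (b) if $D\ge1$ but the rates $D_n/(G_n\sqrt k)$ are allowed to exceed $\rho$.*

## 7 Conclusion

The two regret terms of DCML correspond to two ranges of inverse learning rates. Levels below $1/\rho$ span the horizon and produce the path-length term. Levels above $1/\rho$ split by environment and contribute only to the regret within environments.

# Appendix

## A Proofs for Section 5

*Proof of Theorem 5.1.*

**One step.** The cost $f_t$ is convex. Indeed, the vector $y=(\sqrt b(\phi-w_t),\sqrt{\epsilon_t+\epsilon_0})$ is affine in $\phi$, and $\|y\|^2/\beta=\max_p\,(2\langle p,y\rangle-\beta\|p\|^2)$ is a maximum of affine functions of $(\beta,\phi)$.

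For $t\in I_n$, define the progress

$$
z_t=\tfrac12\|u_t-u_n^*\|^2-\tfrac12\|u_{t+1}-u_n^*\|^2 .
$$

Projection gives $\|u_{t+1}-u_n^*\|^2\le\|u_t-u_n^*-\gamma_tg_t\|^2$. Expanding this square and using convexity,

$$
f_t(u_t)-f_t(u_n^*)\le\langle g_t,u_t-u_n^*\rangle\le\frac{z_t}{\gamma_t}+\frac{\gamma_tG_n^2}2. \tag{7}
$$

**Two unweighted sums.** Telescoping gives

$$
\sum_{t\in J}z_t\le\frac{D_n^2}2\quad\text{for every interval }J\subseteq I_n,
\qquad\qquad\sum_{t=1}^Tz_t\le\frac{D^2}2+DP. \tag{8}
$$

In the second sum, the initial term is at most $D^2/2$ and the final term is nonpositive. The first round $t$ of each slot $n\ge2$ leaves a term $\frac12(r^2-s^2)$, where $r=\|u_t-u_n^*\|$ and $s=\|u_t-u_{n-1}^*\|$. This term is at most $r(r-s)\le D\|u_n^*-u_{n-1}^*\|$.

**Level sets.** Let $K_n\subseteq\{1,\dots,M_n\}$ be the non-hop positions of slot $n$. Let $k_n=\max K_n$, with $\max\emptyset=0$. Consider the set $\{t:1/\gamma_t>x\}$.

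- For $x<1/\rho$, it contains every round.
- For $x\ge1/\rho$, it meets slot $n$ in the positions $k\in K_n$ with $G_n\sqrt k/D_n>x$. These form an interval, which is empty once $x\ge G_n\sqrt{k_n}/D_n$.

Hence, by (8),

$$
\sum_{t=1}^T\frac{z_t}{\gamma_t}=\int_0^\infty\sum_{t:\,1/\gamma_t>x}z_t\,dx
\le\frac1\rho\Big(\frac{D^2}2+DP\Big)+\sum_{n=1}^N\frac{G_n\sqrt{k_n}}{D_n}\cdot\frac{D_n^2}2. \tag{9}
$$

The equality holds term by term, whatever the signs of the $z_t$. Summing (7) now yields

$$
R_T\le\frac{D^2+2DP}{2\rho}+\frac{\rho\Gamma}2+\sum_{n=1}^N\frac{D_nG_n}2\Big[\sqrt{k_n}+\sum_{k\in K_n}\frac1{\sqrt k}\Big].
$$

**Constants.** The bracket is at most $3\sqrt{M_n-1}$. It is zero if $M_n=1$. Otherwise, use $1/\sqrt k\le2(\sqrt k-\sqrt{k-1})$. When the hop is last, this gives $3\sqrt{M_n-1}$. When the hop is first, it gives $3\sqrt{M_n}-2$, which is smaller because $\sqrt{M_n}\le\sqrt{M_n-1}+\frac12$.

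Substituting $u_n^*$ into the costs gives $\sum_{t\in I_n}f_t(u_n^*)=2a\beta_n^*\bar\kappa_n+\bar\Delta_n$. By (1), therefore,

$$
T\cdot\mathrm{AER}_{\mathcal A}^T\le\sum_{n=1}^N\big(2a\beta_n^*\bar\kappa_n+\bar\Delta_n\big)+R_T,
$$

which proves (5). Finally, $D\ge1$ implies $D^2/2+DP\le D^2P^*$, and the stated $\rho$ makes $D^2P^*/\rho+\rho\Gamma/2=D\sqrt{2P^*\Gamma}$. ∎

## B Proofs for Section 6

### B.1 Slots with at least two tasks

*Proof of Proposition 6.1.* Fix slot $n$ and put $m=M_n-1\ge1$. Its last update affects no point played in the slot. To bound this slot's regret, we may therefore give that update the rate $D_n/(G_n\sqrt m)$ and redefine the last $z_t$ accordingly.

The rates in the slot are now nonincreasing, so all its level sets are intervals. As in (9), $\sum_{t\in I_n}z_t/\gamma_t\le D_nG_n\sqrt m/2$. By (7) and $\sum_{k\le m}k^{-1/2}\le2\sqrt m-1$, the slot's regret is at most

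$$
\frac{D_nG_n}2\Big(\sqrt m+2\sqrt m-1+\frac1{\sqrt m}\Big)\le\frac32D_nG_n\sqrt m .
$$

Sum over slots and add the comparator costs as in Appendix A. ∎

### B.2 The two side conditions

*Proof of Proposition 6.2.* In both examples, take $d=a=b=\kappa_t=1$, $\mathcal U=\{\lambda\}\times[-\lambda,\lambda]$ and $\phi_1=0$. Write $e_t=\epsilon_t+\epsilon_0$. On $\mathcal U$, the cost is $(\phi-w_t)^2/\lambda$ plus a constant, and

$$
\nabla f_t=\Big(1-\frac{(\phi-w_t)^2+e_t}{\lambda^2},\ \frac{2(\phi-w_t)}\lambda\Big).
$$

(a) Take $T>768$ slots of length one, with $\lambda=1/T$, $e_t=\lambda^2$ and $w_t=(-1)^t\lambda$. Then $u_t^*=(\lambda,w_t)$ and $P^*\le3$. The diameter and maximal gradient norm on $\mathcal U$ are $D_n=2\lambda$ and $G_n=\sqrt{32}$. The right side of (6) is thus at most $\sqrt{768/T}<1$.

The update is $\phi_{t+1}=(1-\theta)\phi_t+\theta w_t$, where $\theta=2\rho/\lambda\le2/\sqrt T<1$. Write $\phi_t=-c_tw_t$. Then $c_1=0$ and $c_{t+1}=\theta-(1-\theta)c_t$, so $c_t\in[0,\theta]$ by induction. Every round has regret $(1+c_t)^2\lambda\ge\lambda$. Hence $R_T\ge1$, and (6) fails.

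(b) Take $\lambda=1$, an integer $L>224$, and hops at the ends of slots. Repeat the following block $32L$ times:

- one slot of two tasks, with outputs $\frac12,-\frac12$ and $e_t=\frac34$;
- then $L-1$ slots of one task, with output $0$ and $e_t=1$.

There are $N=32L^2$ slots. All comparators equal $(1,0)$, so $P^*=1$. Condition (3) holds with $D_n=2$ and $G_n=4$. Thus $\rho=1/(8L)$, and the right side of (6) is $384L+64L=448L$.

Without the cap, the first update of each block has rate $\frac12$ and sends $\phi$ to $\frac12$. Each of the remaining $L$ updates lowers $\phi$ by at most $2\rho=1/(4L)$, so $\phi$ stays in $[\frac14,\frac12]$. Each one-task slot therefore has regret at least $\frac1{16}$. Each two-task slot has regret at least $-\frac14+\frac34=\frac12$. Hence $R_T\ge N/16=2L^2>448L$. ∎
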